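# A fourfold redundancy is necessary in bandlimited Gabor phase retrieval with common sampling times in finitely many equispaced frequency bins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wellershoff proved that a signal with spectrum in $[-B,B]$ is determined, up to global phase, by Gabor magnitudes taken at twice the Nyquist rate in two frequency bins. This amounts to $8B$ samples per unit time. We prove converse bounds for any finite number of bins and arbitrary sampling times. Uniqueness fails whenever a frequency which is not a bin divides the samples into two parts of upper Beurling density below $4B$. If the bins share their sampling times and are equispaced or even in number, then upper density $8B$ is necessary. If the times vary from bin to bin, the upper densities of the bins must add up to at least $8B$ minus the largest of them, and to at least $6B$.

**Keywords:** Phase retrieval, Gabor transform, Necessary density conditions, Irregular sampling, Paley–Wiener space

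**MSC Classification:** 94A12, 94A20, 30D15

## 1 Introduction

### 1.1 Foreword: counting measurements in phase retrieval

To determine every vector of $\mathbb R^n$ up to sign from magnitudes of linear measurements, one needs $2n-1$ measurements, and generic ones suffice [1]. The lower bound comes from splitting the measurements into two halves. If $u$ is annihilated by one half and $v$ by the other, then $u+v$ and $u-v$ cannot be told apart.

In $\mathbb C^n$, this argument misses a factor of two; see [2] for a discussion. Here $4n-4$ generic measurements suffice [3] and $(4+o(1))n$ are necessary [4]. The lower bound is topological. It gives no control on the vectors which are confused, so it does not pass to infinite dimensions by a direct limit argument. We obtain the factor four for bandlimited signals by a different construction.

### 1.2 Bandlimited signals: earlier work and the present contribution

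For $B>0$, let $\mathrm{PW}_B^2$ consist of the $f\in L^2(\mathbb R)$ whose Fourier transform $\hat f(\xi)=\int f(t)e^{-2\pi it\xi}\,dt$ is supported in $[-B,B]$. We identify these signals with their entire extensions. Their Nyquist rate is $2B$. The Gabor transform is

$$\mathcal Gf(x,\omega)=2^{1/4}\int_{\mathbb R}f(t)e^{-\pi(t-x)^2}e^{-2\pi it\omega}\,dt .$$

We say that $S\subset\mathbb R^2$ *gives uniqueness* if any $f,g\in\mathrm{PW}_B^2$ with $|\mathcal Gf|=|\mathcal Gg|$ on $S$ differ by a unimodular constant factor. After results for real signals [5] and for infinitely many frequency bins [6], Wellershoff proved the following.

**Theorem 1 (Main result of [7])** *If $\omega_0\ne\omega_1$, then $\frac1{4B}\mathbb Z\times\{\omega_0,\omega_1\}$ gives uniqueness.*

He interprets this as an analogue of the finite-dimensional fact that a fourfold redundancy suffices. To ask for the converse, we count samples per unit time by the upper Beurling density

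$$D^+(S):=\limsup_{r\to\infty}\ \sup_{t\in\mathbb R}\frac{\#\{(x,\omega)\in S: t\le x\le t+r\}}{r}.$$

We use the same notation for subsets of $\mathbb R$ and of $\mathbb C=\mathbb R^2$.

**Question 1** Can more frequency bins and irregular sampling times lower the rate $8B$ of Theorem 1?

The splitting argument only shows that $D^+(S)\ge4B$ is necessary for sets in finitely many bins. The counterexamples of Alaifari and Wellershoff [8] and of Grohs and Liehr [9] rely on the samples lying on equidistant parallel lines. For sets which are periodic in time, one can apply [4] to trigonometric polynomials, but this does not cover irregular sets. The density results of Chen, Lu and Sun [10] concern all of $L^2(\mathbb R)$.

Our main result assumes neither periodicity nor separation of the sampling times.

**Theorem 2 (Main result; cf. Theorem 11)** *Let $\Omega\subset\mathbb R$ be finite, $S\subset\mathbb R\times\Omega$ and $\omega_*\in\mathbb R\setminus\Omega$. If the parts of $S$ above and below the frequency $\omega_*$ both have upper density less than $4B$, then $S$ does not give uniqueness.*

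By Theorem 1, "less than" cannot be replaced by "at most". Theorem 11 also contains a version in which one bin is known at all times, and a version for real signals. For common sampling times, we obtain the following answer to Question 1.

**Corollary 3** *Let $\Lambda\subset\mathbb R$ and let $\Omega\subset\mathbb R$ have $N$ elements, where $2\le N<\infty$. If $\Lambda\times\Omega$ gives uniqueness, then*

$$D^+(\Lambda)\ge\frac{4B}{\lceil N/2\rceil}.$$

*If $\Omega$ is also symmetric about some frequency, then $D^+(\Lambda)\ge4B/\lfloor N/2\rfloor$. In particular, $D^+(\Lambda\times\Omega)\ge8B$ whenever $N$ is even or $\Omega$ is equispaced.*

Thus Theorem 1 has the least possible upper density among these designs. When every bin has its own sampling times, our bound loses at most the density of one bin.

**Corollary 4** *Let $\omega_1<\dots<\omega_N$ and suppose that $\bigcup_j\Lambda_j\times\{\omega_j\}$ gives uniqueness, where $d_j:=D^+(\Lambda_j)<\infty$. With $d_{\max}:=\max_jd_j$,*

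$$d_1+\dots+d_N\ \ge\ \max\{8B-d_{\max},\ 4B+d_{\max}\}\ \ge\ 6B.$$

*If $d_1+\dots+d_m=d_{m+1}+\dots+d_N$ for some $m<N$, then the sum is at least $8B$.*

We do not know whether the sum must always be at least $8B$.

The proof starts from a standard reformulation (see, e.g., [10, Lemma 3.9]): we need bandlimited functions $U,V$ for which $U\overline V$ is real at the sampling points. We divide time into long blocks and concentrate the free parameters of $U$ on the even blocks and those of $V$ on the odd blocks. Each function then has twice the Nyquist density of complex parameters on its own blocks, which accounts for the factor four.

On a single block, the equations are nearly real-linear. We show that almost all of them are quantitatively independent by complexifying a parameter until one term of a determinant dominates. This step follows the idea of Herman's subharmonicity argument [11]. A fixed-point theorem joins the blocks, and common zeroes take care of the remaining samples. A related problem, meromorphic interpolation of typical data with few poles, is studied in [12].

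## 2 Preliminaries

### 2.1 From Gabor magnitudes to functions of exponential type

Throughout, $z=x+iy$. For an entire function $F$, put $F^*(z):=\overline{F(\bar z)}$, and call $F$ *real* if $F=F^*$. Let $\mathcal B_b$ be the space of entire functions satisfying $|F(z)|\le C_Fe^{2\pi b|y|}$. The product of a function in $\mathcal B_b$ and a Schwartz function in $\mathrm{PW}^2_{b'}$ is a Schwartz function in $\mathrm{PW}^2_{b+b'}$.

Given $\omega_*\in\mathbb R$ and $f\in\mathrm{PW}_B^2$, define

$$H_f(z):=\int_{-B}^B\hat f(\xi)e^{-\pi(\xi-\omega_*)^2}e^{2\pi i\xi z}\,d\xi .$$

The map $f\mapsto H_f$ is a linear bijection of $\mathrm{PW}_B^2$ and of its subspace of Schwartz functions. If $\omega_*=0$, then $f$ is real exactly when $H_f$ is. By Parseval's identity,

$$|\mathcal Gf(x,\omega)|=2^{1/4}\left|\int\hat f(\xi)e^{-\pi(\xi-\omega)^2}e^{2\pi i\xi x}\,d\xi\right|=2^{1/4}e^{\pi(\omega_*^2-\omega^2)}\left|H_f\big(x-i(\omega-\omega_*)\big)\right|.\tag{1}$$

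Frequency bins therefore become horizontal lines, and $\omega_*$ becomes the real axis.

### 2.2 Sparse sets as zero sets

The next two facts are classical. We include their short proofs.

**Lemma 5** *Let $Z$ lie on finitely many horizontal lines, let $D^+(Z)<d$, and let $\mathbb R+iy_0$ be a further line. Then $Z$ is contained in a sequence $(z_k)_{k\in\mathbb Z}$ of distinct points of $Z\cup(\mathbb R+iy_0)$ with $\sup_k|z_k-k/d|<\infty$.*

*Proof* For a large integer $n$, each interval $[jn/d,(j+1)n/d)$ contains the real parts of at most $n$ points of $Z$. Give these points distinct indices $k\in[jn,(j+1)n)$. For the unused indices, put $z_k=k/d+iy_0$. □

**Lemma 6** *If $Z$ lies on finitely many horizontal lines and $D^+(Z)<2b$, then some non-zero Schwartz function in $\mathrm{PW}_b^2$ vanishes on $Z$.*

*Proof* Choose $D^+(Z)<d<2b$, take $(z_k)$ from Lemma 5 and put $p_k=k/d$. Fix a non-real $\zeta$ different from all $z_k$ and set

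$$E_0(z):=\sin(\pi dz)\prod_{k\in\mathbb Z}\frac{(z-z_k)(\zeta-p_k)}{(z-p_k)(\zeta-z_k)} .$$

The $k$th factor differs from $1$ by

$$\frac{(z_k-p_k)(z-\zeta)}{(z-p_k)(\zeta-z_k)} .$$

If $\operatorname{dist}(z,d^{-1}\mathbb Z)\ge1/(4d)$, the moduli of these terms have sum $O(\log(2+|z|))$. With the maximum principle on the omitted discs, we find that $E_0$ is entire and that $|E_0(z)|\le C(1+|z|)^Ce^{\pi d|y|}$. It vanishes on $Z$ but not at $\zeta$. Now multiply $E_0$ by a non-zero Schwartz function in $\mathrm{PW}^2_{b-d/2}$. □

### 2.3 The linear problem on one block

We fix $\varepsilon\in(0,1/4)$ and $\eta\in\mathbb C$ with $|\eta|=1$, and treat two cases together.

- In the *complex case*, $\mathbb K=\mathbb C$, and we are given sequences $(z_k^+)_{k\in\mathbb Z}$ and $(z_k^-)_{k\in\mathbb Z}$ in the open upper and lower half-plane, respectively.
- In the *real case*, $\mathbb K=\mathbb R$, and only $(z_k^+)$ is present.

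The points are distinct, lie on finitely many horizontal lines, and satisfy $|z_k^\pm-k|\le\Gamma$ for an integer $\Gamma\ge1$. Let $\gamma\in(0,1]$ be a lower bound for the distances of these lines from each other and from $\mathbb R$.

Let $L$ be a large integer. From now on, $C$ denotes constants which depend only on $\gamma,\Gamma,\varepsilon$, and "large" refers to thresholds with the same dependence. For $l\in\mathbb Z$, put

$$I_l:=\{lL,\dots,lL+L-1\},\qquad Z_l^\pm:=\{z_k^\pm:k\in I_l\},\qquad Z_l:=Z_l^+\cup Z_l^-.$$

**Clusters.** Since points may be arbitrarily close, we use divided differences. On each line, split the points of $Z_l$ into *clusters* by cutting at every gap of length at least $h:=\gamma/\nu$, where $\nu:=2\Gamma+2$. A horizontal segment of length one contains at most $\nu$ points. Hence a cluster has at most $\nu$ points and diameter less than one. The convex hulls of the clusters of $Z_l$ have distance at least $h$ from each other and from $\mathbb R$.

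If $s_1,\dots,s_p$ are the points of a cluster from left to right, define

$$\delta_{s_j}\varphi:=\varphi[s_1,\dots,s_j].$$

These functionals are real linear combinations of point values. They all vanish exactly when $\varphi$ vanishes on the cluster. By the Hermite–Genocchi formula, a divided difference of order $j$ on a cluster is bounded by the supremum of $|\partial_x^j\varphi|$ over its convex hull.

**Reference functions.** Put

$$P(z):=\prod_{k=0}^{L-1}\sin\frac{\pi(z-k)}{2L},\qquad Q(z):=P(z-L).$$

Both are real and belong to $\mathcal B_{1/4}$. The zeroes of $P$ are the integers in the even blocks, and those of $Q$ are the integers in the odd blocks. Off the real axis, let $\vartheta_l:=\eta P\overline Q/|PQ|$ for even $l$, and let $\vartheta_l$ be the complex conjugate of this function for odd $l$.

Each factor of $P$ and $Q$ has logarithmic derivative bounded by $C$ on $|y|\ge\gamma/2$. Since $\partial_x\vartheta_l=\pm i\vartheta_l\operatorname{Im}(P'/P-Q'/Q)$, Cauchy's estimates give

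$$|\partial_x^j\vartheta_l(z)|\le L^C,\qquad 0\le j\le\nu,\quad |y|\ge\gamma.\tag{2}$$

Finally, coefficients $c=(c_k)_{k\in I_l}$ define the rational function

$$r_l(z):=\sum_{k\in I_l}\frac{c_k}{z-k}.$$

We first show that the complex data on either half-plane control $c$.

**Lemma 7** *For each sign that is present and all $c\in\mathbb C^{I_l}$,*

$$\max_k|c_k|\le L^C\max_{z\in Z_l^\pm}|\delta_z(\vartheta_lr_l)|.$$

*Proof* Write $z_k=z_k^\pm$ and let $\mu$ be the maximum on the right. Leibniz's rule for divided differences, applied to $r_l=(\vartheta_lr_l)\overline{\vartheta_l}$, and (2) give $|\delta_zr_l|\le L^C\mu$ for $z\in Z_l^\pm$.

For a cluster $\mathcal K\subset Z_l^\pm$, let $\sigma_{\mathcal K}$ be the positively oriented boundary of the $h/2$-neighbourhood of its convex hull. Let $p_{\mathcal K}$ be the polynomial of least degree interpolating $r_l$ on $\mathcal K$. Newton's formula shows that $|p_{\mathcal K}|\le L^C\mu$ on $\sigma_{\mathcal K}$.

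Put $A(z)=\prod_{k\in I_l}(z-z_k)$ and $\Pi(z)=\prod_{k\in I_l}(z-k)$. The rational function $r_l\Pi/A$ vanishes at infinity and has at most simple poles at the $z_k$. Its partial fraction expansion, evaluated at $k\in I_l$, reads

$$c_k\frac{\Pi'(k)}{A(k)}=\sum_{\mathcal K}\frac1{2\pi i}\int_{\sigma_{\mathcal K}}p_{\mathcal K}(s)\frac{\Pi(s)}{A(s)}\frac{ds}{k-s}.$$

There are at most $L$ contours, each of length at most $C$. On them, $|k-s|\ge h/2$ and $|s-z_j|\ge\max\{h/2,|\operatorname{Re}s-j|-\Gamma\}$. Consequently,

$$\left|\frac{\Pi(s)}{A(s)}\right|\le\prod_{j\in I_l}\left(1+\frac\Gamma{|s-z_j|}\right)\le L^C,\qquad\left|\frac{A(k)}{\Pi'(k)}\right|\le\Gamma\prod_{j\in I_l\setminus\{k\}}\left(1+\frac\Gamma{|k-j|}\right)\le L^C .$$

The claim follows. □

We need to prescribe only imaginary parts but, in the complex case, on both half-planes at once. For $a\in\mathbb R$, consider the real-linear map

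$$T_{l,a}:\mathbb K^{I_l}\to\mathbb R^{Z_l},\qquad(T_{l,a}c)_z:=\operatorname{Im}\left(e^{iay}\,\delta_z(\vartheta_lr_l)\right).$$

In both cases, it is given by a square real matrix. The next lemma is the central step.

**Lemma 8** *For large $L$ and every $l$, there are $a_l\in[0,1/L]$ and $Z_l'\subset Z_l$ with $\#(Z_l\setminus Z_l')\le L^{4/5}$ such that $c\mapsto(T_{l,a_l}c)|_{Z_l'}$ has a real-linear right inverse of norm at most $\exp(L^{1/3})$ for the maximum norms.*

*Proof* *Step 1: complex values of $a$.* Let $m_z\in\mathbb C^{I_l}$ be the row vector with $m_zc=\delta_z(\vartheta_lr_l)$. By (2), its entries are at most $L^C$ in modulus. For $a\in\mathbb C$, let $M(a)$ be the square matrix whose row with index $z\in Z_l$ is

$$e^{-ia|y|}\left(e^{iay}m_z,\ e^{-iay}\overline{m_z}\right)\qquad\text{or}\qquad m_z-e^{-2iay}\overline{m_z}$$

in the complex or real case, respectively. The function $\Delta(a):=\det M(a)$ is entire. Separating real and imaginary parts gives

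$$|\det T_{l,a}|=2^{-L}|\Delta(a)|,\qquad a\in\mathbb R.\tag{3}$$

Let $M^\pm$ be the matrix with rows $m_z$, $z\in Z_l^\pm$. As $t\to\infty$, the matrix $M(-it)$ tends to $M_\infty=\operatorname{diag}(M^+,\overline{M^-})$ in the complex case and to $M_\infty=M^+$ in the real case. Using $|y|\ge\gamma$ and Lemma 7, we obtain

$$\|M(-it)-M_\infty\|\le L^Ce^{-2\gamma t},\qquad\|M_\infty^{-1}\|\le L^C$$

in the Euclidean operator norm.

We can therefore fix $t$ with $1\le t\le C\log L$ and $\|M(-it)^{-1}\|\le L^C$. For $|a|\le5t$, we also have $\|M(a)\|\le L^Ce^{10\Gamma t}$, which is polynomial in $L$. Hence, for some $K=L^{CL}$,

$$|\Delta(-it)|\ge K^{-1},\qquad\max_{|a|\le5t}|\Delta(a)|\le K.$$

*Step 2: return to small real values.* Let $n:=\lceil\log_2(2K^2)\rceil$, so that $n\le CL\log L$. Let $p$ be the polynomial of degree at most $n$ which interpolates $\Delta$ at the nodes $j/(nL)$, $0\le j\le n$. The nodes have distance at most $2t$ from $-it$ and at least $4t$ from the circle $|a|=5t$. Hermite's remainder formula on this circle gives

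$$|\Delta(-it)-p(-it)|\le\tfrac54K\,2^{-(n+1)}\le\frac1{2K}.$$

On the other hand, Lagrange's formula gives

$$\frac1{2K}\le|p(-it)|\le(n+1)(2tnL)^n\max_j\left|\Delta\big(j/(nL)\big)\right|.$$

By (3), one of the nodes, which we call $a_l$, satisfies

$$|\det T_{l,a_l}|\ge\exp(-CL\log^2L).\tag{4}$$

*Step 3: deletion of rows.* Put $\tau:=\exp(-L^{1/4})$. As long as a remaining row of $T_{l,a_l}$ has Euclidean distance less than $\tau$ from the span of the other remaining rows, delete it. If $q$ rows are deleted, the base-times-height formula for volumes gives $|\det T_{l,a_l}|\le\tau^qL^{CL}$. By (4),

$$q\le CL^{3/4}\log^2L\le L^{4/5}.$$

Let $Z_l'$ index the rows which are left. Each has distance at least $\tau$ from the span of the others, so they have a biorthogonal system of vectors of length at most $1/\tau$. This system defines a right inverse of norm at most $2L/\tau\le\exp(L^{1/3})$. □

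### 2.4 Bandlimited cut-offs

We keep the notation above and define the *core* of the $l$th block by

$$R_l:=\{z:\ lL+\varepsilon L\le x\le(l+1)L-\varepsilon L,\quad\gamma/2\le|y|\le\Gamma+1\}.$$

The following functions separate the blocks and supply the factors $e^{ia_ly}$.

**Lemma 9** *For large $L$ and any numbers $a_l\in[0,1/L]$, there are real entire functions $\chi_l$ such that*

$$\left|\chi_l(z)-e^{a_l(z-lL)}\right|+\sum_{j\ne l}|\chi_j(z)|\le e^{-\sqrt L},\qquad z\in R_l.\tag{5}$$

*Moreover, $\sum_l|\chi_l(z)|$ converges locally uniformly and is at most $C_Le^{2\pi\varepsilon|y|}$, where $C_L$ may depend on $L$.*

*Proof* Put $q:=2\lceil\sqrt L\rceil$ and

$$\kappa(z):=\left(\frac{\sin(2\pi\varepsilon z/q)}{2\pi\varepsilon z/q}\right)^q .$$

Then $|\kappa(z)|\le e^{2\pi\varepsilon|y|}\min\{1,(q/(2\pi\varepsilon|x|))^q\}$. For large $L$, this implies

$$|\kappa(z)|\le Ce^{-q}(\varepsilon L/|x|)^2,\qquad|x|\ge\varepsilon L,\quad|y|\le\Gamma+1.\tag{6}$$

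On $\mathbb R$, the function $\kappa$ is non-negative and tends to $1$ locally uniformly as $L\to\infty$. Hence $\mu_l:=\int_{-L}^Le^{-a_ls}\kappa(s)\,ds\ge1$ for large $L$. Define

$$\chi_l(z):=\frac1{\mu_l}\int_{lL}^{(l+1)L}e^{a_l(t-lL)}\kappa(z-t)\,dt .$$

The exponential in the integrand is at most $e$, so the last assertion follows from the global bound on $\kappa$. By (6), the sum over $j\ne l$ in (5) is at most $CLe^{-q}$.

For $z\in R_l$ and $w:=z-lL$, we have

$$\chi_l(z)=\frac{e^{a_lw}}{\mu_l}\int_{w-L}^we^{-a_ls}\kappa(s)\,ds.$$

By Cauchy's theorem, this integral differs from $\mu_l$ by the integrals over the segments $[-L,w-L]$ and $[w,L]$. Both are at most $CLe^{-q}$ by (6). Since $q\ge2\sqrt L$, we obtain (5). □

## 3 The main result

We first join the blocks. This solves the equations outside a set of small density.

**Proposition 10** *Let $d,\varepsilon>0$ and $|\eta|=1$. Let $Z^+$ and $Z^-$ lie on finitely many horizontal lines in the open upper and lower half-plane, respectively, with $D^+(Z^\pm)<d$. Then there are linearly independent $U,V\in\mathcal B_{d/4+\varepsilon}$ and a set $X\subset Z^+\cup Z^-$ with $D^+(X)\le\varepsilon$ such that*

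$$\operatorname{Im}(\eta U\overline V)=0\quad\text{on }(Z^+\cup Z^-)\setminus X.$$

*If $Z^-=\emptyset$, then $U$ and $V$ can be chosen real.*

*Proof* After a dilation, we may assume $d=1$. As $\varepsilon$ is arbitrary, it suffices to treat $\varepsilon<1/4$ and to obtain $D^+(X)\le5\varepsilon$. By Lemma 5, we may enlarge the sets to sequences as in Section 2.3. We use the real case if $Z^-=\emptyset$. Take $L$ large, and take $a_l$, $Z_l'$ and $\chi_l$ from Lemmas 8 and 9.

*Step 1: the exceptional set.* Call a cluster of $Z_l$ *good* if it is contained in $Z_l'$ and the closed $\gamma/2$-neighbourhood of its convex hull lies in $R_l$. Let $Y_l$ be the union of the good clusters. Then

$$\#(Z_l\setminus Y_l)\le\nu L^{4/5}+4\varepsilon L+C\le5\varepsilon L .$$

Thus $X:=(Z^+\cup Z^-)\setminus\bigcup_lY_l$ has upper density at most $5\varepsilon$. Extending data by zero to $Z_l'$, Lemma 8 gives a right inverse $J_l$ of $c\mapsto(T_{l,a_l}c)|_{Y_l}$ with norm at most $\exp(L^{1/3})$.

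*Step 2: the functions.* Let

$$\mathcal C:=\{c\in\mathbb K^{\mathbb Z}:\ |c_k|\le\exp(2L^{1/3})\text{ for all }k\}.$$

This set is convex, and it is compact in the product topology. For $c\in\mathcal C$, define

$$u_l:=1+\sum_{j\equiv l\ (\mathrm{mod}\ 2)}\chi_jr_j,\qquad U:=Pu_0,\qquad V:=Qu_1 .$$

For even $j$, the zeroes of $P$ cancel the poles of $r_j$, and $|Pr_j|\le C_Le^{\pi|y|/2}$ uniformly in $j$. The same holds for $Qr_j$ with $j$ odd. By Lemma 9, $U,V\in\mathcal B_{1/4+\varepsilon}$. Both are real in the real case.

For $|y|\ge\gamma/2$, we have $|r_j(z)|\le\exp(3L^{1/3})$. Hence (5) shows that, on $R_l$,

$$u_l=1+e^{a_l(z-lL)}r_l+\alpha_l,\qquad u_{l+1}=1+\beta_l,\qquad|\alpha_l|,|\beta_l|\le\exp(3L^{1/3}-\sqrt L),\tag{7}$$

where $\alpha_l$ and $\beta_l$ are holomorphic.

*Step 3: the fixed point.* By (7),

$$e^{-a_l(x-lL)}u_l\overline{u_{l+1}}=e^{ia_ly}r_l+\rho_l,\tag{8}$$

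where

$$\rho_l:=e^{-a_l(x-lL)}(1+\alpha_l)(1+\overline{\beta_l})+e^{ia_ly}r_l\overline{\beta_l}.$$

Cauchy's estimates for $r_l,\alpha_l,\beta_l$ give $|\partial_x^j\rho_l|\le C$ for $j\le\nu$ on the convex hulls of the good clusters. Together with (2), this shows that the vector

$$b_l(c):=\big(\operatorname{Im}\delta_z(\vartheta_l\rho_l)\big)_{z\in Y_l}$$

has maximum norm at most $L^C\le\exp(L^{1/3})$.

Define $\Phi(c)$ to have the $l$th block $-J_lb_l(c)$. By the preceding bounds, $\Phi$ maps $\mathcal C$ into itself. Each $b_l(c)$ depends continuously on finitely many values of $r_l,u_0,u_1$. The series defining these values converge uniformly in $c\in\mathcal C$, so $\Phi$ is continuous in the product topology. The Schauder–Tychonoff theorem provides a fixed point $c$.

At this fixed point, $(T_{l,a_l}c)|_{Y_l}+b_l(c)=0$ for every $l$. By (8), this means that all the functionals $\delta_z$, $z\in Y_l$, annihilate

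$$e^{-a_l(x-lL)}\operatorname{Im}\big(\vartheta_lu_l\overline{u_{l+1}}\big).$$

Since $Y_l$ is a union of whole clusters, this function vanishes on $Y_l$. By the definition of $\vartheta_l$,

$$\operatorname{Im}(\eta U\overline V)=(-1)^l\,|PQ|\,\operatorname{Im}\big(\vartheta_lu_l\overline{u_{l+1}}\big)=0\quad\text{on }Y_l.$$

*Step 4: linear independence.* Let $\zeta:=L/2+i\in R_0$. Then

$$\left|\frac{P(\zeta)}{Q(\zeta)}\right|=\left|\frac{Q(\zeta+L)}{P(\zeta+L)}\right|=\prod_{k=0}^{L-1}\left|\tan\frac{\pi(\zeta-k)}{2L}\right|.$$

The arguments of the tangents have real parts in $[-\pi/4,\pi/4]$, so every factor is at most $1$. For large $L$, those with $|k-L/2|\le L/4$ are at most $1/2$. The product is therefore at most $2^{1-L/2}$.

By (7), $|u_0(\zeta)|\le C\exp(3L^{1/3})$ and $|u_1(\zeta)|\ge1/2$. Thus $|U(\zeta)|<|V(\zeta)|$. The same argument on $R_1$ gives $|U(\zeta+L)|>|V(\zeta+L)|$. Hence $U$ and $V$ are linearly independent. □

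**Theorem 11 (Main result; cf. Theorem 2)** *Let $B>0$, let $\Omega\subset\mathbb R$ be finite, $S\subset\mathbb R\times\Omega$ and $\omega_*\in\mathbb R\setminus\Omega$. Put*

$$S_\pm:=\{(x,\omega)\in S:\pm(\omega-\omega_*)>0\},\qquad S^\flat:=\{(x,|\omega-\omega_*|):(x,\omega)\in S\}.$$

*In each of the following cases, there are linearly independent Schwartz functions $f,g\in\mathrm{PW}_B^2$ with the stated property.*

*(a) If $D^+(S_+)<4B$ and $D^+(S_-)<4B$, then $|\mathcal Gf|=|\mathcal Gg|$ on $S$.*

*(b) If $D^+(S^\flat)<4B$, then $|\mathcal Gf|=|\mathcal Gg|$ on $S\cup(\mathbb R\times\{\omega_*\})$.*

*(c) If $D^+(S^\flat)<4B$ and $\omega_*=0$, then $f,g$ are real and $|\mathcal Gf|=|\mathcal Gg|$ on $S$.*

*Proof* Choose $d<4B$ larger than the densities in the hypothesis, and $\varepsilon>0$ with $d/4+3\varepsilon\le B$. Let

$$Z:=\{x-i(\omega-\omega_*):(x,\omega)\in S\}.$$

In case (a), apply Proposition 10 to the upper and lower parts of $Z$, with $\eta=1$. In cases (b) and (c), apply its real version to $Z^+=S^\flat$, regarded as a subset of $\mathbb C$, with $\eta=1$ and $\eta=i$, respectively.

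Lemma 6 gives a non-zero Schwartz function $E\in\mathrm{PW}^2_\varepsilon$ which vanishes on $X$. Put

$$F:=EE^*(U+i\bar\eta V),\qquad G:=EE^*(U-i\bar\eta V).$$

These are linearly independent Schwartz functions in $\mathrm{PW}_B^2$, and

$$|F|^2-|G|^2=4|EE^*|^2\operatorname{Im}(\eta U\overline V).\tag{9}$$

In case (a), the right side of (9) vanishes on $Z$.

In cases (b) and (c), it vanishes on $Z^+$. Since $U$ and $V$ are real, $U\overline V$ takes conjugate values at conjugate points. The right side of (9) is therefore odd under conjugation in case (b) and even in case (c). In both cases, it vanishes on $Z^+\cup\overline{Z^+}\supset Z$. In case (b), it also vanishes on $\mathbb R$. In case (c), $F$ and $G$ are real because $i\bar\eta=1$.

Define $f,g$ by $H_f=F$ and $H_g=G$. The assertions follow from (1). □

*Proof of Corollary 3* For $\Omega'\subset\Omega$, we have $D^+(\Lambda\times\Omega')=\#\Omega'\cdot D^+(\Lambda)$. Choose $\omega_*\notin\Omega$ with $\lceil N/2\rceil$ bins on one side and $\lfloor N/2\rfloor$ on the other. Theorem 11(a) gives the first bound, which equals the second if $N$ is even.

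If $N$ is odd and $\Omega$ is symmetric, its centre $\omega_*$ is a bin. For $S=\Lambda\times(\Omega\setminus\{\omega_*\})$, we have $D^+(S^\flat)=\lfloor N/2\rfloor D^+(\Lambda)$. Theorem 11(b) gives the second bound. □

*Proof of Corollary 4* Put $D:=d_1+\dots+d_N$, and recall that $D^+$ is subadditive. Apply Theorem 11(b) with $\omega_*$ a bin of density $d_{\max}$ and with $S$ consisting of the samples in the other bins. This gives $D-d_{\max}\ge4B$.

In particular, there is a least index $m$ with $d_1+\dots+d_m\ge4B$. Theorem 11(a), with $\omega_*$ slightly below $\omega_m$, forces $d_m+\dots+d_N\ge4B$. Adding these two inequalities gives $D+d_m\ge8B$, and hence $D\ge8B-d_{\max}$. The average of the two lower bounds for $D$ is $6B$.

Finally, if a cut between two bins divides $D$ into equal halves, Theorem 11(a) gives $D/2\ge4B$. □

**Remark 1** The threshold $4B$ is sharp in all three parts of Theorem 11. For (a), take the set of Theorem 1 with $\omega_*$ between its two bins. For (b), take $S=\frac1{4B}\mathbb Z\times\{\omega_1\}$ and $\omega_*=\omega_0$. For (c), take the same $S$ with $\omega_1\ne0$ and use that $|\mathcal Gf(x,-\omega)|=|\mathcal Gf(x,\omega)|$ for real $f$. In each case the relevant densities equal $4B$, and Theorem 1 excludes a counterexample.
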